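# POINTWISE NECESSARY CONDITIONS FOR THE CONTROL OF QUASI-LINEAR ELLIPTIC EQUATIONS WITH LIPSCHITZ FLUX

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the unconstrained distributed control of $-\sum_i(a_i(y_{x_i}))_{x_i}=u$, where the $a_i$ are locally Lipschitz, strongly monotone and of $p$-growth, $p\ge2$. The cost is a continuous convex function of the state plus $\frac\nu2\|u-u_d\|_{L^2}^2$. If $u_d$ is locally of bounded variation, we prove, in every dimension, an adjoint equation whose coefficients lie between specified Dini derivatives of the $a_i$. Directional differentiability is not assumed. The condition implies the Clarke inclusion stated by Gong and Fei, adds sign conditions at kinks, and extends to a class of non-diagonal fluxes. For every $\alpha<1$ we also construct a plane example, with $u_d\in C^{0,\alpha}$, in which the Clarke inclusion fails at the unique optimal control. Thus the theorem of Gong and Fei is false without a further hypothesis, and the one derivative required of $u_d$ cannot be replaced by Hölder continuity of any order below one.

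**KEY WORDS AND PHRASES:** Optimal control, Nonsmooth quasi-linear equation, Dini derivative, Strong stationarity.

**2020 AMS SUBJECT CLASSIFICATION CODES:** 49K20, 49J52, 35J62.

## 1. INTRODUCTION

On a bounded Lipschitz domain $\Omega\subset\mathbb R^n$ with boundary $\Gamma$, take the state equation

$$-\operatorname{div}a(\nabla y)=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\Gamma. \tag{1.1}$$

Here $u\in L^2(\Omega)$. For some $p\ge2$ and $\omega,\eta,C>0$, the flux $a:\mathbb R^n\to\mathbb R^n$ satisfies

$$a(\xi)\cdot\xi\ge\omega|\xi|^p-C, \tag{1.2}$$

$$(a(\xi)-a(\xi'))\cdot(\xi-\xi')\ge\eta|\xi-\xi'|^2, \tag{1.3}$$

$$|a(\xi)-a(\xi')|^2\le C(1+|\xi|+|\xi'|)^{p-2}\,(a(\xi)-a(\xi'))\cdot(\xi-\xi'). \tag{1.4}$$

In particular $a$ is locally Lipschitz. The flux is *diagonal* if $a(\xi)=(a_1(\xi_1),\dots,a_n(\xi_n))$. In that case (1.4) holds whenever the $a_i$ are increasing and locally Lipschitz with $a_i'(s)\le C(1+|s|^{p-2})$ a.e.

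The control problem is

$$(ocp)\qquad \min_{u\in L^2(\Omega)}J(y,u)=G(y)+\Phi(u),\qquad y\text{ the solution of (1.1)}.$$

The function $G:L^2(\Omega)\to\mathbb R$ is convex and lower semicontinuous, hence locally Lipschitz. The function $\Phi:L^2(\Omega)\to\mathbb R$ is convex, coercive and continuously Fréchet differentiable. The principal example is

$$\Phi(u)=\frac\nu2\int_\Omega|u-u_d|^2dx,\qquad \nu>0,\quad u_d\in L^2(\Omega). \tag{1.5}$$

Casas and Fernández [4] treated smooth fluxes, and Barbu [2] and Tiba [15] developed the smoothing method for nonsmooth equations. By this method Gong and Fei [11, Theorem 3.7] asserted that, for a diagonal flux, every solution $[\bar y,\bar u]$ of $(ocp)$ satisfies

$$\sum_{i=1}^n(m_i\varphi_{x_i})_{x_i}=q,\qquad m_i\in Da_i(\bar y_{x_i})\ \text{a.e.},\qquad \varphi=\nabla\Phi(\bar u),\quad q\in\partial G(\bar y), \tag{1.6}$$

where $Da_i$ is Clarke's generalized gradient. (Their coercivity condition is printed with $+C$, which is impossible at the origin. We read it as (1.2).) Their proof passes to the limit in a product of two weakly convergent sequences.

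Later work obtains strong stationarity from directional differentiability, following Mignot [13]. Christof, Clason, Meyer and Walther [5] did this for a semilinear equation. Clason, Nhu and Rösch [7] did it for a quasi-linear equation that is nonsmooth in $y$ and $C^1$ in $\nabla y$. Closest to our problem, De los Reyes and Quiloango [9] treated a fluid system with a particular piecewise smooth function of the symmetric gradient. These arguments do not apply to arbitrary Lipschitz $a_i$.

We prove two results.

1. For the cost (1.5) with $u_d\in BV_{\rm loc}(\Omega)$, in particular for $u_d=0$, a condition stronger than (1.6) holds for all diagonal fluxes satisfying (1.2)–(1.4) (Corollary 3.9). Theorem 3.8 gives a local version for a wider class of fluxes and costs.
2. If $u_d$ is only Hölder continuous, of any given order $\alpha<1$, then (1.6) can fail, already for $n=p=2$ (Theorem 4.1).

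Control constraints are not considered. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $(\cdot,\cdot)$ for the product of $L^2(\Omega)$, and $p'=p/(p-1)$.

## 2. THE STATE EQUATION AND EXISTENCE FOR (ocp)

The facts in this section are standard. By (1.4) and Hölder's inequality, for $X,X'\in L^p(\Omega)^n$ and bounded $\zeta$,

$$\|\zeta(a(X)-a(X'))\|_{p'}^2\le C(1+\|X\|_p+\|X'\|_p)^{p-2}\int_\Omega\zeta^2(a(X)-a(X'))\cdot(X-X'). \tag{2.1}$$

**LEMMA 2.1.** For $u\in L^2(\Omega)$, problem (1.1) has exactly one solution $y_u\in W_0^{1,p}(\Omega)$. Moreover:

1) $\|\nabla y_u\|_p$ is bounded on bounded sets of $L^2(\Omega)$.

2) $\|\nabla(y_u-y_{u'})\|_2\le C\|u-u'\|_{H^{-1}}$.

3) $y_u\in H^2_{\rm loc}(\Omega)$ and $a(\nabla y_u)\in W^{1,p'}_{\rm loc}(\Omega)^n$.

**PROOF.** Existence follows from the Browder–Minty theorem. Testing with $y_u$ and with $y_u-y_{u'}$ gives 1), 2) and uniqueness.

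For 3), write $y=y_u$, let $\Delta_h$ be a difference quotient, and take $\zeta\in C_c^\infty(\Omega)$. Put $\mathcal E=\int\zeta^2\Delta_ha(\nabla y)\cdot\Delta_h\nabla y$. Testing with $\Delta_{-h}(\zeta^2\Delta_hy)$ gives

$$\mathcal E\le C\|\zeta\Delta_ha(\nabla y)\|_{p'}\|\nabla y\|_p+\|u\|_2\|\nabla(\zeta^2\Delta_hy)\|_2\le C(1+\mathcal E^{1/2}),$$

by (2.1) and (1.3). So $\mathcal E$ is bounded as $h\to0$, and the same two inequalities give 3). ∎

**THEOREM 2.2.** If $G$ is bounded below, then $(ocp)$ has a solution.

**PROOF.** A minimizing sequence is bounded, so a subsequence converges weakly in $L^2$ and strongly in $H^{-1}$. The states converge in $H_0^1$ by Lemma 2.1. Since $G$ is continuous and $\Phi$ is weakly lower semicontinuous, the limit is optimal. ∎

## 3. THE POINTWISE NECESSARY CONDITION FOR (ocp)

Two definitions are needed.

**DEFINITION 3.1.** For a locally Lipschitz $b:\mathbb R\to\mathbb R$, the Dini derivatives $D^+b(w)$ and $D_+b(w)$ are the upper and lower limits of $(b(w+t)-b(w))/t$ as $t\downarrow0$. The corresponding limits as $t\uparrow0$ are $D^-b(w)$ and $D_-b(w)$. All four belong to the Clarke interval $Db(w)$.

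**DEFINITION 3.2.** The flux is *of class (S)* if

$$a(\xi)=\Psi\big(\xi,b_1(\psi_1(\xi)),\dots,b_l(\psi_l(\xi))\big),$$

where $\Psi$ is locally Lipschitz and directionally differentiable, $\psi_j\in C^2(\mathbb R^n)$, and the $b_j:\mathbb R\to\mathbb R$ are arbitrary locally Lipschitz functions.

Among the fluxes satisfying (1.2)–(1.4), this class contains the diagonal ones, the directionally differentiable ones, and those of the form $b(|\xi|^2)\xi$ with $b$ locally Lipschitz.

Throughout this section $[\bar y,\bar u]$ is a solution of $(ocp)$, possibly only local in $L^2(\Omega)$, and $\varphi=\nabla\Phi(\bar u)$. Let $\Omega_0$ be the measurable set of $x$ such that $a$ is directionally differentiable at $\nabla\bar y(x)$. Let $O$ be either the empty set or an open subset of $\Omega$ for which the following holds:

**(H)** $a$ is of class (S), $\bar u\in BV_{\rm loc}(O)$, and $\Phi(\bar u+v)\le\Phi(\bar u)+(\varphi,v)+C\|v\|_2^2$ for small $\|v\|_2$.

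The argument has three steps. The first shows that functions of $\nabla\bar y$ are flat to second order at almost all their critical points in $O$. The second deduces that difference quotients of the flux with step $t$ do not oscillate on the length scale $\sqrt t$, and builds competing controls from them. The third produces the multipliers.

### 3.1 FLATNESS ON CRITICAL SETS

The next proof combines the test functions of Boccardo and Gallouët [3] with an iteration at density points, as in de Figueiredo and Gossez [8]. For the Laplacian, compare [1].

**LEMMA 3.3.** Let $A$ be a bounded, measurable, uniformly elliptic matrix on an open set $U$. Suppose that $W\in H^1_{\rm loc}(U)$ and that $\mu=\operatorname{div}(A\nabla W)$ is a Radon measure. Then, for a.e. $x\in\{\nabla W=0\}$,

$$r^{-n}\int_{B_r(x)}|W-W(x)|=o(r^2)\qquad(r\to0). \tag{3.1}$$

**PROOF.** Let $\delta(r)=r^{-n}|B_r\cap\{\nabla W\ne0\}|$, with all balls centered at $x$ and $B_{2r}\Subset U$. We claim that, for some $\kappa>0$,

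$$\int_{B_r}|\nabla W|\le C\delta(r)^\kappa\Big(\int_{B_{2r}}|\nabla W|+r|\mu|(B_{2r})\Big). \tag{3.2}$$

By scaling we may assume that $r=1$, that the bracket equals $1$, and that $W$ has mean zero on $B_2$. The Sobolev–Poincaré inequality then bounds $W$ in $L^{1+1/n}(B_2)$.

Put $\theta=1+1/(2n)$. The function $T(w)=\int_0^w(1+|\tau|)^{-\theta}d\tau$ is bounded. Take $\zeta\in C_c^\infty(B_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1$. Mollifying the test function shows that

$$\Big|\int A\nabla W\cdot\nabla(\zeta T(W))\Big|\le\sup|T|\;|\mu|(B_2).$$

Hence $\int_{B_1}|\nabla W|^2(1+|W|)^{-\theta}\le C$. Since $\theta<1+1/n$, two applications of Hölder's inequality give

$$\int_{B_1}|\nabla W|\le C\Big(\int_{B_1\cap\{\nabla W\ne0\}}(1+|W|)^\theta\Big)^{1/2}\le C\delta(1)^\kappa.$$

This proves (3.2).

Almost every $x\in\{\nabla W=0\}$ is a Lebesgue point of $W$ at which $\delta(r)\to0$ and $|\mu|(B_{2r})=O(r^n)$. At such a point, $\Lambda(r)=r^{-n-1}\int_{B_r}|\nabla W|$ satisfies

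$$\Lambda(r)\le C_x\delta(r)^\kappa(\Lambda(2r)+1).$$

For small $r$ the factor in front is at most $1/2$, so iteration shows that $\Lambda$ is bounded near $0$. The same inequality then gives $\Lambda(r)\to0$. By Poincaré's inequality, the mean oscillation of $W$ on $B_r$ is $o(r^2)$. Summing over the radii $2^{-j}r$ gives (3.1). ∎

**LEMMA 3.4.** If $\bar u\in BV_{\rm loc}(O)$ and $\psi\in C_c^2(\mathbb R^n)$, then $W=\psi(\nabla\bar y)$ satisfies the hypotheses of Lemma 3.3 on $O$, for a suitable $A$.

**PROOF.** Let $\operatorname{supp}\psi\subset B_K$ and $S=\{|\nabla\bar y|\le K\}$. Choose a globally Lipschitz $\hat a$ equal to $a$ on $B_{K+1}$. By Lemma 2.1, the functions $W$, $V=\hat a(\nabla\bar y)$ and $\chi_k=(\partial_k\psi)(\nabla\bar y)$ belong to $H^1_{\rm loc}$. Derivatives of Sobolev functions agree a.e. on any set where the functions agree. Thus $\operatorname{div}V=-\bar u$ a.e. on $S$, while $\chi_k$ and $\nabla\chi_k$ vanish a.e. off $S$.

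Evaluate the Jacobians of the mollifications of $\hat a$ at $\nabla\bar y$, and let $A$ be a weak\* limit of these matrices in $L^\infty$. Then $V_{x_k}=A\nabla\bar y_{x_k}$ for all $k$, and $A\xi\cdot\xi\ge\eta|\xi|^2$ on $S$. Redefine $A$ as the identity off $S$. We obtain $A\nabla W=\sum_k\chi_kV_{x_k}$ a.e.

For compactly supported $w\in H^1$, approximation by smooth functions gives $\int V_{x_k}\cdot\nabla w=\int(\operatorname{div}V)w_{x_k}$. Taking $w=\zeta\chi_k$, with $\zeta\in C_c^\infty(O')$ and $O'\Subset O$, we find

$$\int A\nabla W\cdot\nabla\zeta=-\sum_k\int\bar u\,(\zeta\chi_k)_{x_k}-\sum_k\int\zeta\,V_{x_k}\cdot\nabla\chi_k .$$

The first sum is bounded in modulus by $C_{O'}\|\zeta\|_\infty$, as one sees by mollifying $\zeta\chi_k$ and using $\bar u\in L^2\cap BV(O')$. The second has the same bound, since $V_{x_k}\cdot\nabla\chi_k\in L^1(O')$. Hence $\operatorname{div}(A\nabla W)$ is a Radon measure on $O$. ∎

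### 3.2 THE VARIATIONS OF THE CONTROL

Let $\mathcal X$ be the vector space of bounded measurable fields $\xi:\Omega\to\mathbb R^n$ that vanish outside a subset of $\Omega_0\cup O$ on which $\nabla\bar y$ is bounded. For $\xi\in\mathcal X$ and $0<t<1$ put

$$F_t=\frac{a(\nabla\bar y+t\xi)-a(\nabla\bar y)}t. \tag{3.3}$$

These fields are uniformly bounded, but they need not converge as $t\to0$.

Call a uniformly bounded family $(Y_t)$ of functions on $\Omega$, extended by zero, *slow* if for every $R>0$

$$\lim_{t\to0}\int_{\mathbb R^n}\int_{|h|<R}|Y_t(x+\sqrt t\,h)-Y_t(x)|\,dh\,dx=0.$$

The following rules for uniformly bounded families follow from the definition and the continuity of translations in $L^1$.

(a) A family that converges a.e. is slow.

(b) A locally Lipschitz function of finitely many slow families is slow.

(c) If for each $\varepsilon>0$ there is a slow family $(Y'_t)$ with $\limsup_{t\to0}\|Y_t-Y_t'\|_1\le\varepsilon$, then $(Y_t)$ is slow.

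**LEMMA 3.5.** For every $\xi\in\mathcal X$, the family (3.3) is slow.

**PROOF.** On $\Omega_0$ the family converges. We may therefore assume (H), and that $\xi$ vanishes outside a set $S\subset O$ on which $|\nabla\bar y|\le K$.

STEP 1. Fix $j$, and put

$$w=\psi_j(\nabla\bar y),\qquad \lambda=\nabla\psi_j(\nabla\bar y)\cdot\xi,\qquad \beta_{j,t}=\frac{b_j(w+t\lambda)-b_j(w)}t .$$

We show that $(\beta_{j,t})$ is slow. Let $N\subset\mathbb R$ be the null set where $b_j$ is not differentiable, and let $E=S\cap\{w\in N\}$. Off $E$ the family converges, so it suffices to treat $1_E\beta_{j,t}$.

Choose $\psi\in C_c^2$ equal to $\psi_j$ on $\overline{B_K}$, and let $W=\psi(\nabla\bar y)$. The gradient of a Sobolev function vanishes a.e. on the preimage of a null set. Hence $\nabla W=0$ a.e. on $E$, and (3.1) holds a.e. on $E$ by Lemmas 3.3 and 3.4.

With $x'=x+\sqrt t\,h$, the values of $1_E\beta_{j,t}$ at $x'$ and $x$ differ by at most

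$$C|1_E(x')-1_E(x)|+C|\lambda(x')-\lambda(x)|+C\,1_E(x)1_E(x')\min\Big\{1,\frac{|W(x')-W(x)|}t\Big\}.$$

The integrals of the first two terms tend to zero. By (3.1) with $r=R\sqrt t$, the integral of the last term over $|h|<R$ tends to zero for a.e. $x$. Dominated convergence completes this step.

STEP 2. Put

$$X=1_S\big(\nabla\bar y,(b_j(\psi_j(\nabla\bar y)))_j\big),\qquad Y_t=(\xi,(\beta_{j,t})_j),\qquad \Psi_\tau(X,Y)=\frac{\Psi(X+\tau Y)-\Psi(X)}\tau .$$

Taylor's formula for the $\psi_j$ gives $F_t-\Psi_t(X,Y_t)\to0$ uniformly. For fixed $\tau$, the family $\Psi_\tau(X,Y_t)$ is slow by (b).

On a ball containing all values of the $Y_t$, the maps $\Psi_\tau(X(x),\cdot)$ are uniformly Lipschitz and converge pointwise as $\tau\downarrow0$. For each $x$ they therefore converge uniformly on that ball. By dominated convergence,

$$\lim_{\tau\to0}\ \sup_{t\le\tau}\|\Psi_t(X,Y_t)-\Psi_\tau(X,Y_t)\|_1=0.$$

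Now apply (c). ∎

The next lemma shows that $\varphi\in H_0^1(\Omega)$, so that we can define

$$f(x,\xi)=\limsup_{t\downarrow0}\ \nabla\varphi(x)\cdot\frac{a(\nabla\bar y(x)+t\xi)-a(\nabla\bar y(x))}t .$$

This function is measurable in $x$, and Lipschitz and positively homogeneous in $\xi$. Also $f(\cdot,\xi(\cdot))\in L^2(\Omega)$ for $\xi\in\mathcal X$. We write $G'(\bar y;\cdot)$ for the directional derivative of $G$.

**LEMMA 3.6.** We have $\varphi\in H_0^1(\Omega)$. There is a constant $C_1$ such that, for all $z\in W_0^{1,p}(\Omega)$ and $\xi\in\mathcal X$,

$$\int_\Omega f(x,\xi)\,dx+G'(\bar y;z)+C_1\|\nabla z-\xi\|_p\ge0. \tag{3.4}$$

**PROOF.** Compare $\bar u$ with $\bar u\pm tv$ and let $t\downarrow0$. Lemma 2.1 and the local Lipschitz continuity of $G$ give $|(\varphi,v)|\le C\|v\|_{H^{-1}}$ for all $v\in L^2$. Hence $\varphi\in H_0^1$.

STEP 1. Fix $\varepsilon>0$. We find smooth fields $H_t$ on $\mathbb R^n$ such that $v_t=-t\operatorname{div}H_t\to0$ in $L^2(\Omega)$ and

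$$\limsup_{t\to0}\|H_t-F_t\|_2\le\varepsilon,\qquad \limsup_{t\to0}\frac{\Phi(\bar u+v_t)-\Phi(\bar u)-(\varphi,v_t)}t\le\varepsilon. \tag{3.5}$$

If $O$ is empty, then $F_t$ converges in $L^2$, and a fixed smooth field close to the limit will do.

Otherwise let $H_t$ be the mollification of $F_t$ with radius $R\sqrt t$. By Lemma 3.5, $H_t-F_t\to0$ in $L^1$, hence in $L^2$ by boundedness. Moreover $\|v_t\|_2^2\le Ct/R^2$, with $C$ independent of $R$ and $t$. By (H), a large $R$ gives (3.5).

STEP 2. Let $y_t$ be the state of $\bar u+v_t$, and put

$$e=\frac{y_t-\bar y}t-z,\qquad d=\nabla e+\nabla z-\xi,\qquad B=\frac{a(\nabla y_t)-a(\nabla\bar y+t\xi)}t,\qquad \mathcal E=\int B\cdot d.$$

Note that $td=\nabla y_t-(\nabla\bar y+t\xi)$. When $\|v_t\|_2\le1$ and $t\|\xi\|_p\le1$, inequalities (1.3) and (2.1) give $\|d\|_2+\|B\|_{p'}\le C\mathcal E^{1/2}$. From here on, $C$ is independent of $z,\xi,\varepsilon$ and $t$.

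Testing the two state equations with $e$ gives

$$\mathcal E=\int(H_t-F_t)\cdot\nabla e+\int B\cdot(\nabla z-\xi).$$

By Young's inequality,

$$\|\nabla e\|_2\le C\big(\|H_t-F_t\|_2+\|\nabla z-\xi\|_p\big). \tag{3.6}$$

STEP 3. We have $(\varphi,v_t)=t\int\nabla\varphi\cdot H_t$. For small $t$, optimality therefore gives

$$0\le\frac{G(\bar y+tz)-G(\bar y)}t+C\|e\|_2+\int\nabla\varphi\cdot H_t+\frac{\Phi(\bar u+v_t)-\Phi(\bar u)-(\varphi,v_t)}t .$$

By Fatou's lemma, $\limsup\int\nabla\varphi\cdot F_t\le\int f(x,\xi)$. With (3.5) and (3.6), this shows that the left side of (3.4) is at least $-C\varepsilon$. Let $\varepsilon\to0$. ∎

### 3.3 THE ADJOINT EQUATION

The function $f$ need not be convex in $\xi$. We deal with this by the lamination argument familiar from relaxation theory.

**LEMMA 3.7.** For $z\in W_0^{1,p}(\Omega)$ and $\xi_1,\dots,\xi_m\in\mathcal X$,

$$\sum_j\int_\Omega f(x,\xi_j)\,dx+G'(\bar y;z)+C_1\Big\|\nabla z-\sum_j\xi_j\Big\|_p\ge0. \tag{3.7}$$

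**PROOF.** The case $m=1$ is Lemma 3.6. Assume (3.7) for $m$ fields, and let $m+1$ fields be given.

Approximate $\xi_m-\xi_{m+1}$ within $\varepsilon$ in $L^p$ by a finite sum $\sum_i\chi_ic_i$, where $c_i\in\mathbb R^n\setminus\{0\}$ and the $\chi_i\in C_c^\infty(\Omega)$ have disjoint supports. Let $S(\tau)=\operatorname{dist}(\tau,2\mathbb Z)$ and

$$z_k=k^{-1}\sum_i\chi_i\,S(k\,c_i\cdot x).$$

Put $s_k=S'(k\,c_i\cdot x)$ on $\operatorname{supp}\chi_i$, and $s_k=S'(kx_1)$ elsewhere. Then $s_k=\pm1$ a.e., $s_k\to0$ weakly\* in $L^\infty$, $z_k\to0$ uniformly, and

$$\limsup_k\|\nabla z_k-s_k(\xi_m-\xi_{m+1})\|_p\le\varepsilon .$$

Apply (3.7) to $z+z_k$ and the fields $\xi_1,\dots,\xi_{m-1},\xi'$, where $\xi'=(1+s_k)\xi_m+(1-s_k)\xi_{m+1}$. By homogeneity,

$$f(x,\xi')=(1+s_k)f(x,\xi_m)+(1-s_k)f(x,\xi_{m+1}).$$

Let $k\to\infty$ and then $\varepsilon\to0$. ∎

**THEOREM 3.8.** Assume (1.2)–(1.4), let $[\bar y,\bar u]$ be a local solution of $(ocp)$, and put $\varphi=\nabla\Phi(\bar u)$. Let $\Omega_0$ be the set where $a$ is directionally differentiable at $\nabla\bar y$. Let $O$ be empty or an open subset of $\Omega$ satisfying (H).

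Then $\varphi\in H_0^1(\Omega)$, and there are $q\in\partial G(\bar y)$ and $\sigma\in L^{p'}(\Omega)^n$ such that

$$\operatorname{div}\sigma=q\quad\text{in }\Omega \tag{3.8}$$

and, for a.e. $x\in\Omega_0\cup O$ and all $\xi\in\mathbb R^n$,

$$\sigma(x)\cdot\xi\le\limsup_{t\downarrow0}\ \nabla\varphi(x)\cdot\frac{a(\nabla\bar y(x)+t\xi)-a(\nabla\bar y(x))}t. \tag{3.9}$$

**PROOF.** For $(X,w)\in L^p(\Omega)^n\times L^2(\Omega)$ define

$$\mathcal P(X,w)=\inf\Big\{\sum_j\int f(x,\xi_j)+G'(\bar y;z+w)+C_1\Big\|\nabla z+X-\sum_j\xi_j\Big\|_p\Big\},$$

where the infimum is over $z\in W_0^{1,p}$ and finite lists $(\xi_j)$ in $\mathcal X$.

By Lemma 3.7, $|\mathcal P(X,w)|\le C(\|X\|_p+\|w\|_2)$. The functional $\mathcal P$ is positively homogeneous, and joining two lists shows that it is subadditive. The Hahn–Banach theorem gives $\sigma\in L^{p'}(\Omega)^n$ and $q\in L^2(\Omega)$ with

$$\int\sigma\cdot X+(q,w)\le\mathcal P(X,w)\qquad\text{for all }(X,w).$$

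Since $\mathcal P(0,w)\le G'(\bar y;w)$, we have $q\in\partial G(\bar y)$. Since $\mathcal P(\nabla z,z)\le0$ for every $z\in W_0^{1,p}$, we have (3.8).

Finally, $\mathcal P(\xi,0)\le\int f(x,\xi)$ for $\xi\in\mathcal X$. Take $\xi=c\,1_S$, where $c\in\mathbb Q^n$ and $S\subset\Omega_0\cup O$ is any measurable set on which $\nabla\bar y$ is bounded. This gives (3.9) for rational directions, and continuity gives it for all directions. ∎

**COROLLARY 3.9.** Let $a$ be of class (S) and satisfy (1.2)–(1.4). Let $\Phi$ be given by (1.5) with $u_d\in L^2(\Omega)\cap BV_{\rm loc}(\Omega)$. Then every local solution of $(ocp)$ admits $q$ and $\sigma$ as in Theorem 3.8, with (3.9) valid a.e. in $\Omega$.

If $a$ is diagonal, then (1.6) holds with measurable $m_i$ such that $m_i\varphi_{x_i}\in L^{p'}(\Omega)$ and, almost everywhere,

$$\begin{aligned}D_-a_i(\bar y_{x_i})\le m_i\le D^+a_i(\bar y_{x_i})&\qquad\text{where }\varphi_{x_i}>0,\\ D_+a_i(\bar y_{x_i})\le m_i\le D^-a_i(\bar y_{x_i})&\qquad\text{where }\varphi_{x_i}<0.\end{aligned} \tag{3.10}$$

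**PROOF.** Theorem 3.8 with $O$ empty gives $\varphi\in H_0^1$. Hence $\bar u=u_d+\varphi/\nu\in BV_{\rm loc}(\Omega)$, and the theorem applies with $O=\Omega$.

In the diagonal case, take for $\xi$ in (3.9) the $i$-th unit vector and its negative. Where $\varphi_{x_i}\ne0$, the quotient $m_i=\sigma_i/\varphi_{x_i}$ satisfies (3.10). Where $\varphi_{x_i}=0$, we get $\sigma_i=0$ and put $m_i=D^+a_i(\bar y_{x_i})$. In both cases $m_i\in Da_i(\bar y_{x_i})$. ∎

The corollary says more than (1.6) in two ways.

- The $m_i$ just constructed equals $a_i'(\bar y_{x_i})$ a.e. where this derivative exists. By contrast, there are admissible $a_i$ whose Clarke gradient is the same nondegenerate interval at every point.
- If $a_i$ has unequal one-sided derivatives at $\bar y_{x_i}$, then (3.10) forces $\varphi_{x_i}\ge0$ a.e. at convex kinks and $\varphi_{x_i}\le0$ a.e. at concave kinks. These are the sign conditions of strong stationarity.

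## 4. FAILURE OF THE CONDITION FOR HÖLDER DATA

**THEOREM 4.1.** Let $0<\alpha<1$ and $\nu>0$. There are a disc $\Omega\subset\mathbb R^2$, a Lipschitz function $b$ with $b(0)=0$ and $\frac12\le b'\le\frac32$ a.e., and data $y_d\in L^\infty(\Omega)$, $u_d\in C^{0,\alpha}(\overline\Omega)$ with the following property. For $a_1=a_2=b$ and

$$J(y,u)=\tfrac12\|y-y_d\|_2^2+\tfrac\nu2\|u-u_d\|_2^2,$$

problem $(ocp)$ has a unique solution, and at this solution no measurable $m_1,m_2$ satisfy (1.6).

Every hypothesis of Corollary 3.9 holds here except $u_d\in BV_{\rm loc}$. The construction is suggested by a fact from homogenization [14]: fine oblique layers of isotropic materials behave like a material with a non-diagonal matrix. The proof uses no homogenization theorem.

### 4.1 THE FLUX AND THE LAYERED STATE

Let $\mathcal C\subset[0,1]$ be the Cantor set obtained by removing middle halves. It has $2^k$ intervals of generation $k\ge0$, each of length $4^{-k}$ and with a central gap of length $4^{-k}/2$.

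Put $g=0$ on $\mathcal C$ and $g=\operatorname{dist}(\cdot,\mathcal C)$ outside $[0,1]$. On each bounded gap $(l,l')$ put

$$g(w)=\frac{(w-l)(l'-w)}{l'-l}.$$

Then $g\ge0$ is 1-Lipschitz. We take $b(w)=w+\frac12g(w)$. For $w\notin\mathcal C$, separating the cases $|\xi|\le\operatorname{dist}(w,\mathcal C)$ and $|\xi|>\operatorname{dist}(w,\mathcal C)$ gives

$$|b(w+\xi)-b(w)-b'(w)\xi|\le\min\Big\{|\xi|,\frac{\xi^2}{\operatorname{dist}(w,\mathcal C)}\Big\}. \tag{4.1}$$

Let $0<\varepsilon\le1$; it will be fixed in Lemma 4.4. Let $E\subset[0,L_0]$ be the symmetric Cantor set whose intervals $Q$ of generation $k$ have length $L_k=2^{-k}(1+\varepsilon/(k+1))$. The central gap of $Q$ has length $\ell_k=\varepsilon2^{-k}/((k+1)(k+2))$, and

$$|Q\cap E|=2^{-k},\qquad |Q\setminus E|\le\varepsilon2^{-k}.$$

Let $W:\mathbb R\to\mathbb R$ be the increasing homeomorphism defined as follows.

- It maps each generation interval of $E$ onto the corresponding interval of $\mathcal C$.
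- On a gap $(s_0,s_0+\ell_k)$, $\;W(s_0+\ell_k\tau)=W(s_0)+\frac124^{-k}(3\tau^2-2\tau^3)$.
- $W(s)=-s^2/\varepsilon^2$ for $s<0$, and $W(s)=1+(s-L_0)^2/\varepsilon^2$ for $s>L_0$.

Write $d(s)=\operatorname{dist}(s,E)$. Since $3\tau^2-2\tau^3\ge2\tau^2$ on $[0,\frac12]$, and by symmetry,

$$\operatorname{dist}(W(s),\mathcal C)\ge d(s)^2/\varepsilon^2. \tag{4.2}$$

In the plane we use the coordinates $s=(x_1+x_2)/2$ and $r=(x_1-x_2)/2$, in which

$$2\operatorname{div}(V_1,V_2)=(V_1+V_2)_s+(V_1-V_2)_r. \tag{4.3}$$

All discs are centered at the origin, and $\Omega=B_{36}$.

**LEMMA 4.2.** For each $\varepsilon$ there is a compactly supported $\bar u\in C^{0,\alpha}(\overline\Omega)$ whose state satisfies $\bar y_{x_1}=\bar y_{x_2}=W(s)$ in $B_{34}$.

**PROOF.** Let $y_0=2\int_0^sW$ and $V=b\circ W$. The function $V$ is continuous and increasing, and its increments over the bounded gaps of $E$ add up to $1=V(L_0)-V(0)$. So $V$ is locally absolutely continuous, with $V'=0$ a.e. on $E$.

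On a gap of length $\ell_k$, $V$ equals a constant plus $4^{-k}\pi(\tau)$, where $\pi$ is a fixed polynomial with $\pi'(0)=\pi'(1)=0$. The $C^{0,\alpha}$ seminorm of $V'$ on that gap is at most $C4^{-k}\ell_k^{-1-\alpha}$, which is bounded in $k$ because $\alpha<1$. Hence $u_0=-\operatorname{div}a(\nabla y_0)=-V'(s)$ belongs to $C^{0,\alpha}(\overline\Omega)$.

To meet the boundary condition we add a strong absorption term and use the local energy method of Díaz and Véron [10]. Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{35}$. Take $\theta\in(\alpha,1)$, and let $\beta(\tau)=|\tau|^\theta\operatorname{sgn}\tau$. For $\lambda>0$, let $\bar y\in H_0^1(\Omega)$ solve the monotone equation

$$-\operatorname{div}a(\nabla\bar y)+\lambda\chi\,\beta(\bar y-y_0)=\chi u_0 .$$

Choose $\tilde y_0\in H_0^1$ equal to $y_0$ on $\operatorname{supp}\chi$. Testing with $\bar y-\tilde y_0$ bounds $\bar y$ in $H_0^1$ independently of $\lambda$.

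Put $z=\bar y-y_0$. For $\zeta\in C_c^\infty(B_{35})$, testing the equation for $z$ with $\zeta^2z$ gives

$$\int|\nabla(\zeta z)|^2+\lambda\int\zeta^2|z|^{1+\theta}\le C\int z^2|\nabla\zeta|^2.$$

Let $U_j=B_{34+2^{-j}}$ and $Y_j=\int_{U_j}z^2$. With Sobolev's inequality we obtain

$$\|z\|_{L^4(U_{j+1})}^2+\lambda\int_{U_{j+1}}|z|^{1+\theta}\le C4^jY_j.$$

Interpolating $L^2$ between $L^{1+\theta}$ and $L^4$ gives $Y_{j+1}\le C\lambda^{-\kappa_1}(4^jY_j)^{1+\kappa_2}$, with $\kappa_1,\kappa_2>0$. Since $Y_0$ is bounded independently of $\lambda$, the usual iteration lemma [12, Chapter 2] gives $Y_j\to0$ for large $\lambda$. Thus $\bar y=y_0$ in $B_{34}$.

The function $\bar y$ is the state of $\bar u=\chi u_0-\lambda\chi\beta(z)\in L^2$. By Lemma 2.1, $\bar y\in H^2_{\rm loc}$, so $z$ is locally Hölder continuous of order $\alpha/\theta<1$. Hence $\bar u\in C^{0,\alpha}(\overline\Omega)$. ∎

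### 4.2 AN INEQUALITY ACROSS THE LAYERS

For $Z=(T,N)\in\mathbb R^2$ write $|Z|=\max\{|T|,|N|\}$. For $w\in\mathbb R$, let $\xi_i=\xi_i(w,Z)$ be the unique solution of

$$\xi_1-\xi_2=T,\qquad \sum_{i=1}^2\big(b(w+\xi_i)-b(w)\big)=N. \tag{4.4}$$

Later $T$ will be the derivative of a state variation along the layers, and $N$ its flux across them. Since $\frac12\le b'\le\frac32$, each $\xi_i$ is 2-Lipschitz in $Z$ and vanishes at $Z=0$. Since $b(w)=w$ on $\mathcal C$, the map $w\mapsto w+\xi_i(w,Z)$ is 2-Lipschitz on $\mathcal C$.

Put $\gamma=2^{-18}$. For $w\in\mathcal C$ define

$$h_1(w,Z)=\tfrac12g(w+\xi_1)-\gamma T,\qquad h_2(w,Z)=\tfrac12g(w+\xi_2)+\gamma T.$$

These functions are Lipschitz in $Z$, uniformly in $w$, and vanish at $Z=0$.

**LEMMA 4.3.** If $Q$ is an interval of generation $k$ of $E$ and $\frac184^{-k}\le|Z|\le\frac124^{-k}$, then

$$\int_{Q\cap E}h_i(W(s),Z)\,ds\ge\frac\gamma2\,2^{-k}|Z|,\qquad i=1,2.$$

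**PROOF.** Replacing $T$ by $-T$ exchanges the two cases, so take $i=1$. Let $W(Q)=[w_-,w_+]$. The gaps adjacent to this interval have length at least $2\cdot4^{-k}$. A gap of length $l$ inside it lies at distance at least $l/2$ from $w_+$, and $g\le l/4$ on that gap. Hence, for $0\le\tau\le4^{-k}$,

$$\min\{g(w_--\tau),\,g(w_++\tau)\}\ge\tau\big(1-\tfrac124^k\tau\big),\qquad g(w_+-\tau)\le\tau/2. \tag{4.5}$$

The functions

$$H_\pm(\xi)=2\xi-T+\tfrac12g(w_\pm+\xi)+\tfrac12g(w_\pm+\xi-T)$$

are increasing and 3-Lipschitz, and $H_\pm(\xi_1(w_\pm,Z))=N$. Put

$$e=\max\{0,\,-\xi_1(w_-,Z),\,\xi_1(w_+,Z)\}\le2|Z|\le4^{-k}.$$

Then $H_-(0)-3e\le N\le H_+(0)+3e$. In particular $|N|\le\frac32|T|+3e$. If $T>0$, then (4.5) gives $H_-(0)-H_+(0)\ge T/8$, and so $T\le48e$.

Suppose first that $e<|Z|/100$. The bound on $N$ gives $|T|\ge|Z|/2$, which is incompatible with $0<T\le48e$. Thus $T\le-|Z|/2$, and the claim follows from $g\ge0$.

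Suppose now that $e\ge|Z|/100$. By (4.5), $g(w+\xi_1(w,Z))\ge|Z|/200$ at one of the points $w=w_\pm$. Since $4^{-k-7}\le|Z|/800$, the same expression is at least $|Z|/400$ for all $w\in\mathcal C$ in the interval of generation $k+7$ containing that point. Therefore

$$\int_{Q\cap E}h_1\,ds\ge2^{-k-7}\frac{|Z|}{800}-\gamma2^{-k}|Z|\ge\gamma2^{-k}|Z|.\qquad∎$$

We next define the adjoint state. Let $m(s)=b'(W(s))$ off $E$ and $m=1$ on $E$. Put

$$\Theta(s)=\int_0^s\frac{d\tau}{m(\tau)},\qquad X_1=\Theta(s)+r,\qquad X_2=\Theta(s)-r.$$

Choose a smooth $\psi$ with $\psi=0$ on $(-\infty,-2]$, $\psi'>0$ on $(-2,-1)$ and $\psi=1$ on $[-1,\infty)$. Choose a smooth $\vartheta$ with $\vartheta=1$ on $(-\infty,20]$ and $\vartheta=0$ on $[21,\infty)$. Define

$$\varphi=P(X_1,X_2)=\psi(X_1)\psi(X_2)\vartheta(X_1+X_2),$$

$$\sigma=m\nabla\varphi+\gamma\,1_E(s)\,(P_1-P_2)\,(1,-1),$$

where $P_i=\partial P/\partial X_i$.

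The function $\varphi$ is Lipschitz. Both $\varphi$ and $\sigma$ are supported in the square $\{s,r\in I\}\subset B_{33}$, where $I=[-16,16]$. We have $\varphi_s=(P_1+P_2)/m$ and $\varphi_r=P_1-P_2$ a.e., and we use these formulas as the pointwise definition of $\nabla\varphi$. Thus $\varphi_{x_i}=P_i$ for $s\in E$. Also

$$\sigma_1+\sigma_2=P_1+P_2,\qquad \sigma_1-\sigma_2=(m+2\gamma1_E)(P_1-P_2).$$

By (4.3), $q=\operatorname{div}\sigma$ belongs to $L^\infty(\Omega)$.

With $\xi_i=\xi_i(W(s),Z)$, put

$$h(s,r,Z)=\sum_{i=1}^2\Big(\varphi_{x_i}\big[b(W+\xi_i)-b(W)\big]-\sigma_i\xi_i\Big).$$

**LEMMA 4.4.** If $\varepsilon$ is small enough, then for all $r\in I$ and $Z\in H^1(I)^2$,

$$\int_Ih(s,r,Z(s))\,ds\ge-C_\varepsilon\|Z\|_{H^1(I)}^2,$$

with $C_\varepsilon$ independent of $r$ and $Z$.

**PROOF.** In this proof $C$ does not depend on $\varepsilon$, $r$ or $Z$.

Fix $r$. Regard $\rho_i=\partial_{X_i}[\psi(X_1)\psi(X_2)]\ge0$ as functions of $s$, and let $\rho=\rho_1+\rho_2$. A nonnegative function on $\mathbb R^2$ with bounded second derivatives has a Lipschitz square root, and $\Theta$ is 2-Lipschitz. Hence

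$$|\rho_i(s)-\rho_i(s')|\le\delta\rho_i(s')+C\delta^{-1}|s-s'|^2\qquad(0<\delta\le1). \tag{4.6}$$

For $s\le3$ we have $P_i=\rho_i$, and for $s\ge3$ we have $d(s)\ge1$. So the definition of $\sigma$, together with (4.1) and (4.2), gives

$$h=\rho_1h_1(W,Z)+\rho_2h_2(W,Z)\qquad\text{on }E, \tag{4.7}$$

$$|h|\le C\rho\min\{|Z|,\ \varepsilon^2|Z|^2/d^2\}+C|Z|^2\qquad\text{off }E. \tag{4.8}$$

Also $|h|\le C|Z|$ everywhere. If $\max_I|Z|>1/8$, then $\|Z\|_{H^1}$ is bounded below and the lemma follows. So assume $\max_I|Z|\le1/8$.

For an interval $Q$ of generation $k$, let $M_Q=\max_Q|Z|$. *Select* the maximal generation intervals with $M_Q>4^{-k}/8$. They are disjoint. Each has a parent that fails this inequality, so

$$\tfrac184^{-k}<M_Q\le\tfrac124^{-k}. \tag{4.9}$$

At points of $E$ outside the selected intervals, $Z=0$ and hence $h=0$.

STEP 1. *The selected intervals.* Choose $s_Q\in Q$ with $|Z(s_Q)|=M_Q$, and put $\mu_Q=\rho(s_Q)2^{-k}M_Q$. On $Q$, (4.6), (4.9) and Young's inequality give

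$$|\rho_i-\rho_i(s_Q)|\le\varepsilon\rho(s_Q)+C_\varepsilon M_Q,$$

$$|Z-Z(s_Q)|\le C2^{-k/2}\|Z'\|_{L^2(Q)}\le\varepsilon M_Q+C_\varepsilon2^k\|Z'\|_{L^2(Q)}^2 .$$

Moreover $2^{-k}M_Q^2\le C\|Z\|_{H^1(Q)}^2$.

On $Q\cap E$, replace $\rho_i$ and $Z$ in (4.7) by their values at $s_Q$ and apply Lemma 4.3. On $Q\setminus E$, use (4.8) and $|Q\setminus E|\le\varepsilon2^{-k}$. The result is

$$\int_Qh\,ds\ge\Big(\frac\gamma2-C\varepsilon\Big)\mu_Q-C_\varepsilon\|Z\|_{H^1(Q)}^2. \tag{4.10}$$

STEP 2. *The remaining gaps.* Consider the components of $I\setminus E$ not contained in a selected interval. They are disjoint from all selected intervals. Bisect those with both ends in $E$. This gives disjoint intervals $K$, each with an endpoint $s_0\in E$ such that $d(s)=|s-s_0|$ on $K$.

In (4.8) use $\rho\le2\rho(s_0)+Cd^2$ and $|Z|\le|Z(s_0)|+|Z-Z(s_0)|$. Hardy's inequality and a direct computation give

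$$\int_K\frac{|Z-Z(s_0)|^2}{d^2}\le C\int_K|Z'|^2,\qquad \int_0^\infty\min\Big\{M,\frac{\varepsilon^2M^2}{\tau^2}\Big\}d\tau=2\varepsilon M^{3/2}.$$

It follows that

$$\int_K|h|\,ds\le C\varepsilon\,\rho(s_0)|Z(s_0)|^{3/2}+C\|Z\|_{H^1(K)}^2. \tag{4.11}$$

If $Z(s_0)\ne0$, then $s_0$ lies in a selected interval $Q$ and is one of its endpoints. By (4.6) and (4.9),

$$\rho(s_0)|Z(s_0)|^{3/2}\le C\mu_Q+C\|Z\|_{H^1(Q)}^2 .$$

Each $Q$ arises in this way from at most two intervals $K$.

STEP 3. Adding (4.10) and (4.11), we get

$$\int_Ih\,ds\ge\Big(\frac\gamma2-C\varepsilon\Big)\sum_Q\mu_Q-C_\varepsilon\|Z\|_{H^1(I)}^2 .$$

Choose $\varepsilon$ with $C\varepsilon\le\gamma/2$. ∎

### 4.3 PROOF OF THEOREM 4.1

Fix $\varepsilon$ as in Lemma 4.4, and take $[\bar y,\bar u]$ from Lemma 4.2.

STEP 1. We show that, for some $C_2>0$ and all $v\in L^2(\Omega)$, the function $z=y_{\bar u+v}-\bar y$ satisfies

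$$(q,z)+(\varphi,v)\ge-C_2\|v\|_2^2. \tag{4.12}$$

In $B_{34}$ we have $-\operatorname{div}(V_1,V_2)=v$, where $V_i=b(W(s)+z_{x_i})-b(W(s))$. This equation for $z$ is uniformly monotone, with a Lipschitz nonlinearity that does not depend on $r$. Difference quotients in the direction $r$, as in Lemma 2.1, therefore give

$$\|\nabla z_r\|_{L^2(B_{33})}+\sum_i\|(V_i)_r\|_{L^2(B_{33})}\le C(\|v\|_2+\|\nabla z\|_2)\le C\|v\|_2 .$$

By (4.3), $(V_1+V_2)_s=-2v-(V_1-V_2)_r$. Hence $Z=(z_r,V_1+V_2)$ satisfies $\|Z\|_{H^1(B_{33})}\le C\|v\|_2$.

Since $z_r=z_{x_1}-z_{x_2}$, equation (4.4) gives $z_{x_i}=\xi_i(W,Z)$. Therefore

$$(q,z)+(\varphi,v)=\int_\Omega\sum_i(\varphi_{x_i}V_i-\sigma_iz_{x_i})\,dx=2\int_I\int_Ih(s,r,Z)\,ds\,dr.$$

Applying Lemma 4.4 for a.e. $r$ proves (4.12).

STEP 2. Put $c=\nu/(4C_2)$, $y_d=\bar y-cq$ and $u_d=\bar u-c\varphi/\nu$. Then $u_d\in C^{0,\alpha}(\overline\Omega)$. Since $b(0)=0$, the state $\bar y$ solves a linear uniformly elliptic Dirichlet problem with bounded coefficients and bounded right side. So $\bar y$ is bounded [12, Chapter 3], and $y_d\in L^\infty(\Omega)$.

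By (4.12),

$$J(\bar y+z,\bar u+v)-J(\bar y,\bar u)=c\,[(q,z)+(\varphi,v)]+\tfrac12\|z\|_2^2+\tfrac\nu2\|v\|_2^2\ge\tfrac\nu4\|v\|_2^2 .$$

Thus $[\bar y,\bar u]$ is the unique solution of $(ocp)$. At this solution $\nabla\Phi(\bar u)=c\varphi$ and $\partial G(\bar y)=\{cq\}$.

STEP 3. Suppose that (1.6) holds with some $m_1,m_2$. Then the field

$$Y=\sigma-(m_1\varphi_{x_1},\,m_2\varphi_{x_2})$$

is bounded, supported in $B_{33}$, and divergence free in $\mathbb R^2$. So it is the rotated gradient of a Lipschitz function $\Xi$ that vanishes outside a disc.

For $s\notin E$, the function $b$ is $C^1$ near $W(s)$. Hence $m_i=m(s)$ a.e. in $B_{34}\cap\{s\notin E\}$, and $Y=0$ a.e. on $\{s\notin E\}$. It follows that $\Xi$ is constant on each component of $\{s\notin E\}$. These components are unbounded, so the constants are zero. Their union is dense, so $\Xi=0$ and $Y=0$.

On the other hand, the set $\{s\in E,\ -2<X_1<-1\}$ has positive measure. On it $X_2=2\Theta(s)-X_1>1$, so $\varphi_{x_2}=P_2=0$ and $P_1=\psi'(X_1)>0$. There

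$$Y_2=\sigma_2=-\gamma P_1\ne0 .$$

This contradiction proves the theorem. ∎
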